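# On Every Graph, the Integrality Gap of Node-Weighted Steiner Forest Is That of Set Cover, up to a Constant

Claude

*Autonomous unpublished manuscript*

Set cover reduces to the node-weighted Steiner tree problem. We prove a converse, for integrality gaps, that holds on each graph separately. Let $\gamma(G)$ be the largest gap of a set-cover instance whose sets are nodes of $G$ and whose elements are disjoint, nonadjacent, connected subgraphs of $G$. The worst gap of the cut relaxation for node-weighted Steiner forest on $G$ is $\Theta(\gamma(G))$. A single randomized polynomial-time algorithm has expected performance ratio $O(\gamma(G))$ on every $G$, for Steiner trees, Steiner forests, and all 0–1 proper functions. For Steiner trees, the gap is bounded on a class of graphs exactly when $\gamma$ is.

## 1. INTRODUCTION

Klein and Ravi [15] gave a $2\ln k$ approximation for node-weighted Steiner trees with $k$ terminals, and extended it to the proper functions of Goemans and Williamson [12]. They also presented Berman's reduction from set cover, which shows that a logarithm is needed in the worst case. Later work improved the constant for trees [13] and gave other algorithms with logarithmic guarantees [2, 16].

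On particular graphs one can do much better. Demaine, Hajiaghayi, and Klein [10] obtained constant ratios on planar and minor-free graphs, using the sparsity of their minors. Constant ratios for trees in unit disk graphs come from a different idea, moving the costs to the edges [23]. These results leave a basic question open. Which property of a graph determines how much is lost by putting costs on its nodes? In particular, can connectivity cause a large integrality gap in a graph that contains no bad instance of set cover?

In this paper we show that it cannot. On every graph, the gap for Steiner forest is within an absolute constant factor of the worst set-cover gap inside the graph. One algorithm attains this bound on all graphs, with no structural assumption and no knowledge of the bound. Its guarantee is thus nearly best possible, graph by graph, among guarantees relative to the cut relaxation. We make no claim of computational hardness.

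### Preliminaries

Let $G=(V,E)$ have $n$ nodes, with nonnegative costs $c_v$. An edge cost can be represented by subdividing the edge. We write $N(S)$ for the nodes outside $S$ that are adjacent to $S$, and $c(S)$ and $x(S)$ for sums over $S$.

A function $f:2^V\to\{0,1\}$ is *proper* if $f(\emptyset)=0$, $f(S)=f(V\setminus S)$, and a disjoint union of sets of value zero has value zero. A set is *active* if it has value one. A *terminal* is a node $v$ with $\{v\}$ active. Applying the definition to $S$ and to its complement gives

$$f(S\setminus B)=f(S)\quad\text{whenever } B\subseteq S \text{ and } f(B)=0. \tag{1}$$

A set $Y$ is *feasible* if it contains the terminals and no component of $G[Y]$ is active. Supersets of feasible sets are feasible, and we assume that $V$ is feasible. In the Steiner forest problem, a set is active if it splits one of several given groups of nodes. In the Steiner tree problem there is one group.

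Let $OPT$ be the least cost of a feasible set. The cut relaxation is

$$LP=\min\{c\cdot x:\ x\ge0,\ x_v=1\text{ for terminals } v,\ x(N(S))\ge1\text{ for active } S\}.$$

Terminals contribute equally to $LP$ and to every solution, so we take their costs to be zero. Let $\mathrm{gap}_{\rm tree}(G)$ be the least $\kappa\ge1$ such that $OPT\le\kappa\cdot LP$ for all Steiner tree instances on $G$. Define $\mathrm{gap}_{\rm forest}(G)$ and $\mathrm{gap}_{\rm proper}(G)$ likewise.

DEFINITION. A family of *pieces* in $G$ is a family of disjoint connected node sets with no edge between any two. A set-cover instance is *contained in $G$* if its elements form a family of pieces, its sets are nodes outside the pieces, and each such node covers the pieces adjacent to it. The costs are arbitrary. Let $\gamma(G)\ge1$ be the supremum of the integrality gaps of these instances.

THEOREM 1.1. *There is a randomized polynomial-time algorithm that, given $G$, node costs, and an oracle for a proper function, finds a feasible set of expected cost $O(\gamma(G))\cdot LP$.*

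THEOREM 1.2. *For every graph $G$,*

$$\gamma(G)\le 2\,\mathrm{gap}_{\rm forest}(G)+2\qquad\text{and}\qquad \gamma(G)=O\big(\mathrm{gap}_{\rm tree}(G)^2\log(2\,\mathrm{gap}_{\rm tree}(G))\big).$$

*Hence $\mathrm{gap}_{\rm forest}(G)$ and $\mathrm{gap}_{\rm proper}(G)$ are $\Theta(\gamma(G))$. On any class of graphs, the four parameters are all bounded or all unbounded.*

All hidden constants are absolute. They are large, and we have not tried to reduce them. The theorems reduce the analysis of a graph class to a covering question, which can often be settled by counting.

COROLLARY 1.3. *For trees, forests, and proper functions alike, the worst integrality gap is*

1. *$\Theta(\log g)$ on graphs of Euler genus at most $g$, for $g\ge2$;*
2. *$\Theta(h)$ on graphs with no $K_h$ minor, and also on graphs with no subdivision of $K_h$;*
3. *$\Theta(\log d)$ on graphs with no induced $K_{1,d}$, for $d\ge2$.*

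*The algorithm attains these bounds in expectation.*

For comparison, the average-degree argument of [10] gives $O(\sqrt g)$ for genus $g$, and $O(h\sqrt{\log h})$ when $K_h$ is excluded as a minor.

We first reduce the network-design problem, with constant loss, to covering a nested family of connected sets. We then solve the covering problem by repeated random sampling. The main difficulty is the nesting. The parameter $\gamma(G)$ concerns only disjoint pieces, and treating each level separately would pay for the same node many times. We overcome this by representing all levels at once in a single random family of pieces, with reweighted costs.

Several ingredients have earlier sources. Our moats are a variant of those in [1, 12], and the count used for pruning is similar to those in [9, 10]. Auxiliary covering problems appear, with logarithmic or polylogarithmic guarantees, in [5, 6, 19]. Iterated randomized rounding is from [7], and double sampling is used as in [14]. The union bound in Lemma 4.2 is an Occam argument [3]. The proof of Lemma 4.1 uses second moments for percolation on trees [18], and uses hypercontractivity in a way suggested by [17]. The sampling argument for Corollary 1.3 is a one-round form of quasi-uniform sampling [8, 22].

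## 2. THE ALGORITHM

The algorithm has three steps. Put $M=130$, and assume that some cost is positive.

**Flooding.** We grow a set $B_s$ of *flooded* nodes over time $s\ge0$. The set $B_0$ consists of the nodes of cost zero. The components of $G[B_s]$ are the *moats* at time $s$. Each unflooded node $v$ has a clock, which runs at unit speed while $v$ is adjacent to at least one active moat. When the clock reaches $c_v$, the node is flooded. Some clock runs as long as there is an active moat, so the process ends by time $c(V)$ with a feasible set $B_\infty$.

Let $t_0$ be the largest power of two such that $Mt_0$ is less than every positive cost. The *scales* are $t_0,2t_0,4t_0,\dots$. For each scale $t$ and each active moat at time $Mt$, create an *element* $e$ with scale $t_e=t$. The number $m$ of elements is polynomial in the input size.

A moat is a disjoint union of nonterminals and moats of any given earlier time. If it is active, one of those earlier moats is active. Going backward in time, we can therefore choose for each element $e$ an increasing chain of active moats $S_e(s)$, $0\le s\le Mt_e$, ending in the moat that defines $e$. Put

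$$C_e=S_e(t_e),\qquad N_e=\{v\in N(C_e):c_v>t_e\}.$$

A node $v$ *covers* $e$ if $v\in N_e$. The *moat-cover problem* is to choose a set $X$ of nodes of positive cost minimizing

$$\mathrm{val}(X)=c(X)+\sum_{e:\ N_e\cap X=\emptyset}t_e .$$

Its relaxation is

$$\min\Big\{c\cdot x+\sum_e t_ez_e:\ x,z\ge0,\ x(N_e)+z_e\ge1\text{ for all } e\Big\}. \tag{2}$$

**Sampling.** Given a parameter $r$, start with $X=\emptyset$ and all elements *pending*, and perform $m$ rounds. In each round, solve (2) for the pending elements. Add to $X$ every node with $x_v>1/(2r)$, and add each other node independently with probability $rx_v$. An element ceases to be pending if it is covered or if $z_e\ge1/2$.

Run this procedure for every $r=1,2,4,\dots$ up to $384n$, and keep the set $X$ of least value.

**Pruning.** Start with $B_\infty\cup X$. Examine the nodes of $B_\infty\setminus(B_0\cup X)$ in reverse order of flooding, and delete each one whose removal preserves feasibility. Return the remaining set $Y$.

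## 3. THE MOAT-COVER PROBLEM

We use two facts about flooding. First, a node $v$ is not flooded before time $c_v$. Second, since a chain stays active,

$$v\in N(S_e(s))\ \text{ and }\ s+c_v\le Mt_e\quad\Longrightarrow\quad v\in S_e(s+c_v). \tag{3}$$

THEOREM 3.1. *The optimum of (2) is at most $3\,LP$. For every $X$, pruning returns a feasible set of cost at most $(8M+1)\,\mathrm{val}(X)$.*

*Proof.* Let $x$ be feasible for the cut relaxation, and put $z_e=\max(0,1-x(N_e))$. Consider an element $e$ and a time $s\in[t_e/2,t_e)$. The neighbors of $S_e(s)$ have total $x$-value at least one. Those of cost greater than $t_e$ belong to $N_e$, so the others have total value at least $z_e$.

By (3), each of these other neighbors lies in $S_e(2t_e)$. It is therefore counted at time $s$ by only one element, since $s$ determines the scale and chains of equal scale are disjoint. Its clock is running whenever it is counted. Integrating over time gives $\sum_e(t_e/2)z_e\le c\cdot x$, which proves the first assertion.

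For the second, put $Q=Y\setminus(B_0\cup X)$ and $Q_s=Q\setminus B_s$. Let $a(s)$ count the nodes of $Q_s$ adjacent to an active moat at time $s$. Then $c(Q)=\int a(s)\,ds$. Call a component of $G[B_s\cup X]$ *live* if it contains an active moat, and let $\nu(s)$ count the live components. The other components are inactive. We claim that $a(s)\le2\nu(s)$.

The set $H=B_s\cup X\cup Q_s$ contains $Y$ and so is feasible. For $v\in Q_s$, the set $H-v$ is infeasible, because the current set contained $H$ when $v$ was examined and kept.

In $G[H]$, contract each component of $G[B_s\cup X]$. For each node counted by $a(s)$, choose one edge to a live component. These edges form stars, so they extend to a maximal spanning forest. Repeatedly remove from this forest any vertex that is not live and has degree at most one.

No node $v\in Q_s$ is removed. Otherwise, let $K$ be its component in $G[H]$. At most one component of $K-v$ would contain live vertices. The others are inactive, as are $K$ and $\{v\}$. By (1), every component of $K-v$ would be inactive, making $H-v$ feasible.

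Thus all the chosen edges remain. Every remaining vertex that is not live has degree at least two, so the live vertices have total degree at most $2\nu(s)$. This proves the claim.

For $s\in[Mt,2Mt)$, each live component contains $C_e$ for some element $e$ of scale $t$. If $X$ covers $e$, the component also contains a node of $X$ of cost greater than $t$. Hence

$$\nu(s)\le|\{e:t_e=t,\ N_e\cap X=\emptyset\}|+|\{v\in X:c_v>t\}|.$$

The bound for $t_0$ also holds for $s<Mt_0$, since nothing is flooded in the interval $(0,Mt_0]$. Each scale $t$ thus accounts for a time interval of length at most $2Mt$. The scales below $c_v$ sum to less than $2c_v$, so $c(Q)\le8M\,\mathrm{val}(X)$. ■

We next describe how the elements are nested. For a parameter $\tau\in[2,M]$, put $R_u=S_u(\tau t_u)$. Write $e\prec u$, and call $u$ an *ancestor* of $e$, if $t_e<t_u$ and $C_e\subseteq R_u$. Moats only grow and merge, so $e\prec u$ implies $R_e\subseteq R_u$. It follows that $\prec$ is a partial order, and that the ancestors of an element form a chain with at most one member of each scale.

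Call a node $v$ *regular* if all the elements it covers have the same ancestors of scale at least $c_v$.

LEMMA 3.2. *(a) If $A$ is an antichain, the sets $C_e$, $e\in A$, form a family of pieces. Every node $v\in\bigcup_{e\in A}N_e$ lies outside these pieces, and for $u\in A$ it is adjacent to $C_u$ exactly when $v\in N_u$.*

*(b) For any set $Z$ of nodes of positive cost, $\tau$ can be chosen so that the irregular nodes of $Z$ cost at most $c(Z)/64$ in total.*

*Proof.* (a) Take distinct $e,u\in A$ with $t_e\le t_u$. The set $C_e\cup N(C_e)$ misses $R_u$. Otherwise the connected flooded set $C_e$ would lie in the moat $R_u$, giving $e\prec u$ or $e=u$. Thus the sets $C_e$ are pieces.

Now let $e,u\in A$ be arbitrary, and suppose that $v\in N_e$ lies in $C_u\cup N(C_u)$. If $c_v\le t_u$, then $t_e<t_u$ and, by (3), $v\in R_u$. We have just excluded this. So $c_v>t_u$, the node is unflooded at time $t_u$, and $v\in N_u$.

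(b) Suppose that $v\notin N(R_u)$ for all $u$ with $t_u\ge c_v$. For such $u$ and any $e$ covered by $v$, we have $e\prec u$ exactly when $v\in R_u$. Then $v$ is regular.

An irregular node must therefore have its clock running at time $\tau t$ for some scale $t\ge c_v$. The clock runs for total time at most $c_v$, so these values of $\tau$ have measure at most $\sum_{t\ge c_v}c_v/t\le2$. Average over the interval $[2,M]$, which has length $128$. ■

## 4. THE PERFORMANCE GUARANTEE

Fix $\eta=2^{-14}$. Let $\theta=\theta(G)$ be the least positive integer with the following property.

> For every family of pieces, every set $U$ of nodes outside them, and all costs, some $X\subseteq U$ with $c(X)\le\eta\,c(U)$ covers every piece that has at least $\theta$ neighbors in $U$.

Clearly $\theta\le n$. Also $\theta\le\lceil\gamma(G)/\eta\rceil$, since weight $1/\theta$ on each node of $U$ is a fractional cover of the pieces in question. We prove a guarantee of $O(\theta)$.

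For a vector $y\ge0$ indexed by elements or by pieces, let $|y|$ be the sum of its entries. Let $y(v)$ be the sum of the entries that $v$ covers. We say that $y$ *avoids* a set $T$ if $y(v)=0$ for all $v\in T$. A *packing* is a feasible solution of the dual of (2): it satisfies $0\le y_e\le t_e$ and $y(v)\le c_v$, and its value is $|y|$.

The analysis rests on the following lemma.

LEMMA 4.1. *Let $Z$ be a set of nodes of positive cost, and let $W$ be a uniformly random subset of $Z$. Let $y=y(W)$ be any packing that avoids $W$. Then*

$$\mathbb E\Big[\sum_{v\in Z}y(v)-48\theta|y|\Big]\le c(Z)/16 .$$

Informally, once a random half of $Z$ is bought, the uncovered elements with many more than $\theta$ neighbors in $Z$ can pay for only a small part of $Z$. We first prove a version for pieces.

LEMMA 4.2. *Fix a family of pieces, a set $Z$ of nodes outside them, and any nonnegative costs. Let $U$ contain each node of $Z$ independently with probability $1/4$, and put*

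$$\Phi(U)=\max\Big\{\sum_{v\in Z}\min(c_v,y(v))-8\theta|y|:\ y\ge0\text{ avoids }U\Big\}.$$

*Then $\mathbb E\,\Phi(U)\le c(Z)/64$.*

*Proof.* Removing nodes of cost zero from $Z$ can only increase $\Phi$, so assume that there are none. Let $w_1$ be the largest cost and $w_{j+1}=w_j/2$. Partition $Z$ into $Z_1,\dots,Z_q$, where $Z_j$ holds the nodes with costs in $(w_j/2,w_j]$. Subscripts such as $\le j$ denote restriction to the corresponding classes.

For each $U$, fix a set $X\subseteq U$ as in the definition of $\theta$. We pass from avoiding $U$ to avoiding only $X$, one class at a time. Write $m_v(y)=\min(c_v,y(v))$, and define

$$F_j(y)=\sum_{v\in Z_{>j}}m_v(y)+8\sum_{v\in U_{\le j}}m_v(y)-8\theta|y|,$$

$$H_j=\max\{F_j(y):\ y\ge0\text{ avoids }X_{\le j}\cup U_{>j}\}.$$

Then $H_0=\Phi(U)$. Also $H_q\le0$, since a vector avoiding $X$ is supported on pieces with fewer than $\theta$ neighbors in $U$.

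Fix $j\ge1$ and condition on $U\setminus Z_j$, which determines $F_{j-1}$. For each $T\subseteq Z_{\le j}$, let $y^T$ maximize $F_{j-1}$ among the vectors avoiding $T\cup U_{>j}$. This choice does not depend on $U_j$. Put

$$D_T=F_{j-1}(y^T)-F_j(y^T)=\sum_{v\in Z_j}m_v(y^T)\,\big(1-8\cdot\mathbf 1[v\in U]\big).$$

For $T=X_{\le j}$ we have $F_j(y^T)\le H_j$. We also have $F_{j-1}(y^T)\ge H_{j-1}$, because $X_j\subseteq U_j$. Hence $H_{j-1}-H_j\le D_{X_{\le j}}$.

The convex function $\frac34e^{a/5}+\frac14e^{-7a/5}$ is at most one at $a=0$ and at $a=1$, and hence on $[0,1]$. Since $m_v\le w_j$ on $Z_j$, independence gives $\mathbb E\exp(D_T/(5w_j))\le1$ for each fixed $T$. Therefore

$$\mathbb E\sum_{T\subseteq Z_{\le j}}\eta^{|T|}\exp\big(D_T/(5w_j)\big)\le(1+\eta)^{|Z_{\le j}|}.$$

Keep only the term $T=X_{\le j}$, apply Jensen's inequality, and remove the conditioning. We obtain

$$\mathbb E[H_{j-1}-H_j]\le5w_j\big(\eta|Z_{\le j}|+\ln(1/\eta)\,\mathbb E|X_{\le j}|\big).$$

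For $v\in Z_i$ we have $\sum_{j\ge i}w_j\le4c_v$. Summing over $j$ and using $c(X)\le\eta\,c(Z)$ gives

$$\mathbb E\,\Phi(U)\le20\eta\,(1+\ln(1/\eta))\,c(Z)\le c(Z)/64.\qquad■$$

To deduce Lemma 4.1, we move the packing onto a random antichain, chosen independently of $W$, while nearly preserving the load on each node.

*Proof of Lemma 4.1.* Choose $\tau$ by Lemma 3.2(b), and let $Z_0$ be the set of regular nodes of $Z$.

*Smoothing.* Let $U$ be a uniformly random subset of $W$. It contains each node of $Z$ independently with probability $1/4$. The vector $\bar y=\mathbb E[y\mid U]$ is a packing that avoids $U$.

For $v\in Z_0$ and an element $u$ with $t_u<c_v$, define

$$\phi_{vu}(W)=\frac1{c_v}\sum_{e\preceq u,\ v\in N_e}y_e,\qquad \bar\phi_{vu}=\mathbb E[\phi_{vu}\mid U],\qquad \pi_{vu}=\mathbb E\,\phi_{vu}.$$

Then $0\le\phi_{vu}\le1$. For fixed $v$, the numbers $\pi_{vu}$ sum to at most one over the elements $u$ of any one scale.

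Take two copies $W,W'$ that are independent given $U$. A node lies in both with probability $\frac14+\frac34\cdot\frac19=\frac13$, so its two membership bits have correlation $\rho=1/3$. The hypercontractive inequality [20, Chap. 9] states that, for uniform bit strings correlated in this way independently in each coordinate,

$$\mathbb E[\phi(W)\phi(W')]\le\big(\mathbb E|\phi|^{1+\rho}\big)^{2/(1+\rho)}.$$

Consequently

$$\mathbb E\,\bar\phi_{vu}^{\,2}\le\pi_{vu}^{3/2}. \tag{4}$$

*Protection.* Let $a(v,u)$ be the number of scales strictly between $t_u$ and $c_v$, so that $t_u<2^{-a(v,u)}c_v$. Put $\delta=2^{-40}$. Call $u$ *protected* if $\pi_{vu}\ge\delta\,2^{-a(v,u)/2}$ for some $v\in Z_0$ with $c_v>t_u$. For each value of $a$, a node protects at most $2^{a/2}/\delta$ elements. Hence

$$\sum_{u\text{ protected}}t_u\le\sum_{v\in Z_0}\sum_{a\ge0}c_v2^{-a/2}/\delta\le4c(Z)/\delta .$$

The quantity to be bounded is the expectation of $\sum_ey_e(|N_e\cap Z|-48\theta)$. An element with $|N_e\cap Z|=i$ is missed by $W$ with probability $2^{-i}$. Its expected contribution is at most $t_e2^{-i}\max(0,i-48)\le2^{-48}t_e$. The protected elements thus contribute at most $c(Z)/64$.

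The loads on irregular nodes total at most another $c(Z)/64$. Let $b$ be the restriction of $\bar y$ to the unprotected elements. It remains to show that

$$\mathbb E\Big[\sum_{v\in Z_0}b(v)-48\theta|b|\Big]\le c(Z)/32. \tag{5}$$

*A random antichain.* Mark each unprotected element with probability $1/10$, independently of everything else. Let $A$ be the antichain of marked elements with no marked ancestor. Put $\xi_u=1$ if $u$ is protected, $\xi_u=0$ if it is marked, and $\xi_u=10/9$ otherwise. Each $\xi_u$ has mean one. Define

$$y'_e=10\,b_e\,\mathbf 1[e\text{ marked}]\prod_{u\succ e}\xi_u .$$

This vector is supported on $A$, avoids $U$, and has mean $b$ given $U$.

For $v\in Z_0$, let $\omega_v$ be the product of $\xi_u$ over the common ancestors of scale at least $c_v$ of the elements that $v$ covers. Take $\omega_v=1$ if $v$ covers no element. Give $v$ the new cost $c'_v=\omega_vc_v$. By regularity, $y'(v)=\omega_v\Lambda_v$, where

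$$\Lambda_v=\sum_{e:\ v\in N_e}b_e\zeta_{ve},\qquad \zeta_{ve}=10\cdot\mathbf 1[e\text{ marked}]\prod_{u\succ e,\ t_u<c_v}\xi_u .$$

The factor $\omega_v$ has mean one and is independent of $\Lambda_v$. Given $U$, the mean of $\Lambda_v$ is $b(v)$.

*The variance.* Let $e,e'$ be unprotected elements covered by $v$. The variables $\zeta_{ve}$ and $\zeta_{ve'}$ are independent unless some unprotected $u$ with $t_u<c_v$ satisfies $e\preceq u$ and $e'\preceq u$. In that case take the lowest such $u$, and write $a=a(v,u)$. The expectation of $\zeta_{ve}\zeta_{ve'}$ is

- at most $10(10/9)^a$ if $e=e'$;
- zero if $e$ and $e'$ are distinct and comparable;
- at most $(10/9)^{a+1}$ otherwise.

Grouping the pairs by $u$ gives

$$\mathrm{Var}(\Lambda_v\mid U)\le10c_v^2\sum_{u\text{ unprotected},\ t_u<c_v}(10/9)^{a(v,u)}\,\bar\phi_{vu}^{\,2}.$$

For unprotected $u$, (4) gives $\mathbb E\,\bar\phi_{vu}^{\,2}\le\sqrt\delta\,2^{-a(v,u)/4}\pi_{vu}$. Summing one scale at a time, we get

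$$\mathbb E(\Lambda_v-b(v))^2\le10\sqrt\delta\,c_v^2\sum_{a\ge0}\Big(\frac{10}9\,2^{-1/4}\Big)^a\le160\sqrt\delta\,c_v^2\le(c_v/64)^2 .$$

Since $b(v)\le c_v$, it follows that

$$\mathbb E\min(c'_v,y'(v))=\mathbb E\min(c_v,\Lambda_v)\ge\mathbb E\,b(v)-c_v/64. \tag{6}$$

*Conclusion.* Fix the marks. This fixes $A$ and $c'$ without changing the distribution of $U$. By Lemma 3.2(a), Lemma 4.2 applies to the pieces $C_e$, $e\in A$, the nodes of $Z_0$ that cover some element of $A$, and the costs $c'$. The other nodes of $Z_0$ have $y'(v)=0$. Averaging over the marks gives

$$\mathbb E\Big[\sum_{v\in Z_0}\min(c'_v,y'(v))-8\theta|y'|\Big]\le\mathbb E\,c'(Z_0)/64\le c(Z)/64 .$$

Together with (6) and $\mathbb E|y'|=\mathbb E|b|$, this proves (5). ■

*Proof of Theorem 1.1.* One of the values of $r$ tried by the algorithm satisfies $192\theta\le r\le384\theta$. Consider a round of that run, with optimal solution $(x,z)$ of value $L$. Let $L'$ be the optimum of (2) for the elements pending after the round. We show that $\mathbb E L'\le L/2$.

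Generate the randomly chosen nodes in two stages. First put each node with $x_v\le1/(2r)$ into $Z$ independently with probability $2rx_v$. Then take a uniformly random subset $W$ of $Z$. Let $y$ be an optimal packing for the elements still pending, chosen as a function of $W$ alone. It avoids $W$ and has value $L'$.

If $e$ is still pending, then $x(N_e)>1/2$ and no node of $N_e$ has been chosen. Given $W$, each $v\in N_e$ lies in $Z$ with probability $rx_v/(1-rx_v)\ge rx_v$. Hence $\mathbb E\sum_{v\in Z}y(v)\ge(r/2)\,\mathbb EL'$. Applying Lemma 4.1 for each fixed $Z$ yields

$$\frac r4\,\mathbb EL'\le\Big(\frac r2-48\theta\Big)\mathbb EL'\le\frac{\mathbb E\,c(Z)}{16}\le\frac{rL}8,$$

as required.

The nodes chosen in the round, together with the penalties of the elements with $z_e\ge1/2$, cost at most $2rL$ in expectation. If $L_0$ is the initial optimum, all the rounds together cost at most $4rL_0$ in expectation.

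The optimum of (2) is at least $t_e$ while $e$ is pending, since every node of $N_e$ costs more than $t_e$. The elements pending after $m$ rounds therefore have expected total penalty at most $m2^{-m}L_0\le L_0$. Thus $\mathbb E\,\mathrm{val}(X)\le(4r+1)L_0$, and Theorem 3.1 gives

$$\mathbb E\,c(Y)=O(\theta(G))\cdot LP. \tag{7}$$

Since $\theta(G)=O(\gamma(G))$, the theorem follows. ■

## 5. LOWER BOUNDS AND SPECIAL GRAPHS

Berman's reduction adds edges between the set nodes. We must work in $G$ itself, where a fractional cover need not connect the pieces. We therefore divide the pieces into well-connected classes.

Fix a family of pieces, a set $Z$ of nodes outside them, and weights $x\ge0$ on $Z$. For a set $Q$ of pieces, let $d(Q)$ be the weight of the nodes of $Z$ adjacent both to a piece in $Q$ and to a piece outside $Q$. A group of pieces is *$\mu$-connected* if $d(Q)\ge\mu$ for every $Q$ that splits it.

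LEMMA 5.1. *Suppose we are given disjoint $\mu$-connected groups, each of at least two pieces, and costs on $Z$. Some subset of $Z$ of cost at most $\mathrm{gap}_{\rm forest}(G)\,(c\cdot x)/\mu$ covers all their pieces. For a single group, $\mathrm{gap}_{\rm tree}(G)$ may be used instead.*

*Proof.* Choose a terminal in each piece of each group, and require the terminals of each group to be connected. Give the nodes of all pieces cost zero. Give the nodes outside $Z$ and the pieces a cost exceeding the claimed bound. Assign value one to the nodes of the pieces, $x_v/\mu$ to $v\in Z$, and zero to the rest.

Let $S$ be active. Its constraint holds if $N(S)$ meets a piece. Otherwise each piece is inside $S$ or disjoint from $S\cup N(S)$, and the pieces inside $S$ split a group. Every node of $Z$ adjacent to pieces of both kinds lies in $N(S)$, so the constraint again holds.

Thus $LP\le(c\cdot x)/\mu$, and an optimal integral solution uses only $Z$ and the pieces. It contains a path leaving each terminal's piece, and that path must leave through a node of $Z$. ■

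LEMMA 5.2. *For every $\mu>0$, the pieces can be partitioned into $\mu$-connected classes with the following property. The neighbors in $Z$ of each class $P$ split into sets $Z_P$ and $\partial_P$, where $x(\partial_P)<\mu$ and the sets $Z_P$ are pairwise disjoint.*

*Proof.* The function $d$ is symmetric and submodular, so it has a Gomory–Hu tree (see [11]). This is a tree on the pieces in which each edge is weighted by the $d$-value of the cut it defines. The minimum of $d$ over the sets separating two pieces equals the least weight on the path between them.

Contract the edges of weight at least $\mu$ to obtain the classes, and root the resulting tree. Let $\partial_P$ consist of the neighbors of $P$ in $Z$ that are also adjacent to a piece outside the subtree of $P$. These nodes cross the cut of the edge above $P$, so $x(\partial_P)<\mu$. For the root, $\partial_P$ is empty. A node in both $Z_P$ and $Z_{P'}$ would place each of the two classes in the subtree of the other, so $P=P'$. ■

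*Proof of Theorem 1.2.* For the first bound, let $x$ be a fractional cover of an instance contained in $G$. Apply Lemma 5.2 with $\mu=1/2$. By Lemma 5.1, the classes with at least two pieces can be covered at cost $2\,\mathrm{gap}_{\rm forest}(G)\,c\cdot x$. A class $P$ with one piece has $x(Z_P)>1/2$, so the cheapest node of $Z_P$ costs at most $2\sum_{v\in Z_P}c_vx_v$. These nodes cost at most $2\,c\cdot x$ in total.

For the second bound, put $\kappa=\lceil\mathrm{gap}_{\rm tree}(G)\rceil$. By (7) and the first bound, $\gamma(G)=O(\theta(G))$, so it suffices to bound $\theta(G)$. Fix a family of pieces, a set $U$ outside them, and costs.

The neighborhoods of the pieces do not shatter any set $D\subseteq U$ of $8\kappa$ nodes; that is, they do not cut out all its subsets. Suppose they did. Any two pieces with exactly $6\kappa$ neighbors in $D$ share at least $4\kappa$ of them. Lemma 5.1, with $Z=D$ and unit weights and costs, would cover all these pieces with at most $2\kappa$ nodes. But one of the pieces misses those nodes. By Sauer's lemma [21], the neighborhoods therefore have at most $(p+1)^{8\kappa}$ distinct intersections with any $p$ nodes of $U$.

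Choose an integer $\ell=O(\kappa\log2\kappa)$ such that $\mu=12\kappa\ell/\eta$ satisfies

$$\mu^{8\kappa}e^{-\eta\ell/3}\le\eta/3 .$$

Keep only the pieces with at least $2\mu$ neighbors in $U$, and apply Lemma 5.2 with $Z=U$ and unit weights. Every piece of a class $P$ has more than $\mu$ neighbors in $Z_P$. We build a cover in three stages.

First treat each class $P$ separately. If $P$ has one piece, or if $c(Z_P)=0$, cover it from $Z_P$ at cost at most $c(Z_P)/\mu$. Otherwise use the auxiliary costs $c_v/c(Z_P)$ on $Z_P$, $1/\mu$ on $\partial_P$, and zero on the rest of $U$. They sum to at most two. Apply Lemma 5.1 to $P$ a total of $\ell$ times. Each time, buy the chosen nodes of $Z_P$, and exclude the chosen nodes of $\partial_P$ from the later applications to $P$.

While at most $\mu/2$ nodes are excluded, $P$ is $(\mu/2)$-connected, and the cover has auxiliary cost at most $4\kappa/\mu$. Each application then excludes at most $4\kappa$ nodes. Since $4\kappa\ell\le\mu/2$, this holds throughout. We spend at most $(4\kappa\ell/\mu)\,c(Z_P)=\eta\,c(Z_P)/3$. Every piece of $P$ left uncovered has at least $\ell$ neighbors in $\partial_P$.

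Second, buy each node of $U$ independently with probability $\eta/3$. Since $|\partial_P|<\mu$, a union bound over the intersections with $\partial_P$ shows that $P$ still has an uncovered piece with probability at most $\eta/3$.

Third, buy all of $Z_P$ for each class $P$ that still has an uncovered piece.

Each stage has expected cost at most $\eta\,c(U)/3$. Hence $\theta(G)\le2\mu=O(\kappa^2\log2\kappa)$. The remaining assertions follow from Theorem 1.1 and $\mathrm{gap}_{\rm tree}\le\mathrm{gap}_{\rm forest}\le\mathrm{gap}_{\rm proper}$. ■

*Proof of Corollary 1.3.* Suppose that, for every family of pieces and every $U$ outside them, at most $D|U|$ pieces have $p$ or more neighbors in $U$, where $D,p\ge1$. We claim that $\theta(G)=O(p+\log2D)$.

Let $\ell=\max(p,\lceil(2/\eta)\ln(2D/\eta)\rceil)$, and consider the pieces with at least $\ell$ neighbors in $U$. Buy each node of $U$ independently with probability $\eta/2$. For each piece that is missed, buy its cheapest neighbor in $U$.

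For every $a\ge0$, at most $D\,|\{v\in U:c_v>a\}|$ of these pieces have a cheapest neighbor of cost greater than $a$. Integrating over $a$ shows that the costs of the cheapest neighbors sum to at most $D\,c(U)$. Each piece is missed with probability at most $\eta/(2D)$. The expected total cost is thus at most $\eta\,c(U)$, which proves the claim. The upper bounds now follow from (7) and three counts.

1. Contract the pieces, and suppose that $q$ of them have three or more neighbors in $U$. Euler's formula for bipartite graphs gives $3q\le2(q+|U|)+2g$. Take $p=3$ and $D=2g+2$.

2. It suffices to treat graphs with no subdivision of $K_h$. Build a graph $\Gamma$ on $U$ by letting each piece in turn, if it can, join two of its neighbors that are not yet joined. Since $G$ contains a subdivision of $\Gamma$, the graph $\Gamma$ has no subdivision of $K_h$. It therefore has $O(h^2|U|)$ edges [4]. It also has no $h$-clique, so every piece with $h$ or more neighbors contributed an edge. Take $p=h$ and $D=O(h^2)$.

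3. Pieces are mutually nonadjacent, so each node is adjacent to fewer than $d$ of them. Take $p=1$ and $D=d$.

For the lower bounds, take $4q$ nodes of unit cost. For each subset of $3q$ of them, add a terminal adjacent to exactly that subset. Any two terminals share at least $2q$ neighbors, so $LP\le2$ as in Lemma 5.1. Every Steiner tree costs more than $q$. The graph has a vertex cover of size $4q$, and hence no $K_{4q+2}$ minor. Its genus and maximum degree are $2^{O(q)}$. ■

## 6. CONCLUSIONS AND OPEN PROBLEMS

Up to a constant factor, the set-cover instances contained in a graph account for its entire integrality gap for node-weighted Steiner forests and proper functions. Any new bound on those covering gaps is immediately a performance guarantee for the algorithm of Section 2, even if its proof is not constructive.

Three questions remain. For Steiner trees we have shown only a polynomial relation: is $\mathrm{gap}_{\rm tree}(G)=\Theta(\gamma(G))$? Can the algorithm be made deterministic? Finally, our comparison is between integrality gaps. Does an arbitrary $\alpha$-approximation algorithm for the set-cover instances contained in a class of graphs yield an $O(\alpha)$-approximation for node-weighted Steiner forest on that class?

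## REFERENCES

1. A. Agrawal, P. Klein, and R. Ravi, When trees collide: An approximation algorithm for the generalized Steiner problem on networks, *SIAM J. Comput.* **24** (1995).
2. M. Bateni, M. Hajiaghayi, and V. Liaghat, Improved approximation algorithms for (budgeted) node-weighted Steiner problems, arXiv:1304.7530.
3. A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, Occam's razor, *Inform. Process. Lett.* **24** (1987).
4. B. Bollobás and A. Thomason, Proof of a conjecture of Mader, Erdős and Hajnal on topological complete subgraphs, *European J. Combin.* **19** (1998).
5. S. Borst, M. Eliáš, and M. Venzin, Stronger adversaries grow cheaper forests: Online node-weighted Steiner problems, arXiv:2410.18542.
6. S. Borst and M. Venzin, To buy or not to buy: Deterministic rent-or-buy problems on node-weighted graphs, arXiv:2507.08698.
7. J. Byrka, F. Grandoni, T. Rothvoß, and L. Sanità, Steiner tree approximation via iterative randomized rounding, *J. ACM* **60** (2013).
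8. T. M. Chan, E. Grant, J. Könemann, and M. Sharpe, Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling, *in* "Proceedings, SODA 2012."
9. C. Chekuri, A. Ene, and A. Vakilian, Node-weighted network design in planar and minor-closed families of graphs, arXiv:1910.07616.
10. E. D. Demaine, M. Hajiaghayi, and P. N. Klein, Node-weighted Steiner tree and group Steiner tree in planar graphs, *ACM Trans. Algorithms* **10** (2014).
11. M. X. Goemans and V. S. Ramakrishnan, Minimizing submodular functions over families of sets, *Combinatorica* **15** (1995).
12. M. X. Goemans and D. P. Williamson, A general approximation technique for constrained forest problems, *SIAM J. Comput.* **24** (1995).
13. S. Guha and S. Khuller, Improved methods for approximating node weighted Steiner trees and connected dominating sets, *Inform. and Comput.* **150** (1999).
14. D. Haussler and E. Welzl, ε-nets and simplex range queries, *Discrete Comput. Geom.* **2** (1987).
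15. P. Klein and R. Ravi, A nearly best-possible approximation algorithm for node-weighted Steiner trees, *J. Algorithms* **19** (1995), 104–115.
16. J. Koutsoutis, J. Lerner, R. Levin, and J. Yu, Stochastic gradient meets randomized rounding: New algorithms for node-weighted Steiner problems, arXiv:2608.06807.
17. S. Lovett, K. Wu, and J. Zhang, Decision list compression by mild random restrictions, *J. ACM* **68** (2021).
18. R. Lyons, Random walks and percolation on trees, *Ann. Probab.* **18** (1990).
19. J. Naor, D. Panigrahi, and M. Singh, Online node-weighted Steiner tree and related problems, *in* "Proceedings, FOCS 2011."
20. R. O'Donnell, "Analysis of Boolean Functions," Cambridge Univ. Press, 2014.
21. N. Sauer, On the density of families of sets, *J. Combin. Theory Ser. A* **13** (1972).
22. K. Varadarajan, Weighted geometric set cover via quasi-uniform sampling, *in* "Proceedings, STOC 2010."
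23. F. Zou, X. Li, S. Gao, and W. Wu, Node-weighted Steiner tree approximation in unit disk graphs, *J. Comb. Optim.* **18** (2009).
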